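# One-Way Puzzles Characterize the Hardness of Verifying Quantum Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identity testing asks whether given samples come from a known distribution. Cavalar, Goldin, Gray, Hiroka and Morimae studied this problem when both the tester and the source of the samples are efficient. They proved that all classically samplable distributions are verifiable exactly when one-way functions do not exist. For quantumly samplable distributions the known bounds do not meet: verification is possible if one-way puzzles do not exist, and impossible if QEFID pairs exist. We close this gap with the following results:

- All quantumly samplable distributions are efficiently verifiable if and only if infinitely-often one-way puzzles do not exist.
- One-way puzzles exist if and only if QEFID pairs exist. Earlier constructions of QEFID pairs from one-way puzzles needed non-uniform advice.
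- One explicit distribution is complete for verification. If it is verifiable, then every quantumly samplable distribution can be tested at distance $\epsilon$ from $O(\epsilon^{-2}\log n)$ independent samples.

The main tool is a measurement that turns the unknown conditional entropy of a quantum sampler into a universal constant while preserving its computational hardness.

## 1 Introduction

Given samples from an unknown source, can we check that the source is a specified distribution $\mathcal D$? For distributions on $n$-bit strings this takes about $2^{n/2}$ samples in general [BFF+01, Pan08]. Exponential lower bounds also apply to the distributions used in quantum advantage experiments [HKEG19].

Cavalar, Goldin, Gray, Hiroka and Morimae [CGG+25a] avoid these bounds by requiring security only against efficient sources, which may correlate their samples. Polynomially many samples then suffice, and the remaining difficulty is computational. For classical samplers they identify it exactly: every distribution is efficiently verifiable if and only if infinitely-often one-way functions do not exist.

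For quantum polynomial-time (QPT) samplers, they give a verifier with a $\mathbf{PP}$ oracle. They also show that verification is hard if there are *QEFID pairs*, which are QPT-samplable classical distributions that are statistically far but computationally indistinguishable. A later version with Hsieh [CGG+25b, Theorem 1.5] replaces the oracle by the absence of *one-way puzzles* (OWPuzzs), a quantum counterpart of one-way functions. With both primitives taken in the infinitely-often sense, the best known result is therefore

$$\text{no OWPuzzs}\ \Longrightarrow\ \text{all QPT-samplable distributions are verifiable}\ \Longrightarrow\ \text{no QEFID pairs}.$$

This leaves the following question.

*Do one-way puzzles capture the hardness of verifying quantum distributions exactly?*

**The unknown entropy.** As [CGG+25b] points out, the missing step is a construction of QEFID pairs from OWPuzzs. The known constructions [KT24, CGG24] hash many samples to a length determined by an entropy of the puzzle sampler. If the hash is too short, the two distributions are statistically close. If it is too long, they may be distinguishable. No efficient way to find the right length is known, so it is supplied as advice. Pairs of quantum *states* admit combiners that remove such advice [KT24, HKNY23], but the resulting outputs are no longer classical.

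*Can the advice be removed while the outputs stay classical?*

### 1.1 Our Contributions

We answer both questions affirmatively.

1. We construct QEFID pairs from arbitrary OWPuzzs, without advice.
2. We characterize the verifiability of QPT-samplable distributions.
3. We exhibit one distribution whose verification is as hard as that of all others.

**QEFID pairs from one-way puzzles.** Our main technical result is the following.

**Theorem 1.1.** *OWPuzzs exist if and only if QEFID pairs exist. The same holds for the infinitely-often versions of the two primitives.*

The implication from QEFID pairs to OWPuzzs is due to [CGG24], and the converse is new. The theorem also holds against non-uniform adversaries (Remark 4.7). Since QEFID pairs with logarithmic advice imply OWPuzzs [CGG24], such advice can always be removed. This settles the question left open after Theorem 1.5 of [CGG+25b].

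**A characterization of verification.** Following [CGG+25a], *selective* verification concerns independent samples and *adaptive* verification concerns correlated samples.

**Theorem 1.2.** *The following are equivalent.*

1. *Infinitely-often OWPuzzs do not exist.*
2. *Every QPT-samplable distribution is adaptively-verifiable with a QPT algorithm.*
3. *Every QPT-samplable distribution is selectively-verifiable with a QPT algorithm.*
4. *Item 3 holds with $O(\epsilon^{-2}\log n)$ samples at distance $\epsilon$.*

The main new implications are those from items 2 and 3 to item 1. The implications from item 1 to items 2 and 3 are due to [CGG+25b]. We reprove them to obtain the sample bound in item 4, which is optimal even for a single coin (Remark 5.2).

**A complete distribution.** Our two distributions are statistically far whether or not the underlying puzzle is secure. This makes a universal construction possible.

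**Theorem 1.3.** *There is an explicit QPT-samplable distribution $\mathcal D^*$ that is selectively-verifiable with a QPT algorithm if and only if the conditions of Theorem 1.2 hold.*

### 1.2 Technical Overview

A OWPuzz gives a samplable pair $(Y,B)$, with $B$ a bit, whose posterior $p(y)=\Pr[B=1\mid Y=y]$ is hard to estimate. If $H(B\mid Y)$ were known, pseudoentropy techniques would give a QEFID pair. We replace $(Y,B)$ by another hard pair whose conditional entropy is known in advance.

**Making the entropy known.** Run the sampler coherently and measure only $y$. The remaining state has the form

$$\sqrt{1-p}\,|0\rangle|\phi_0\rangle+\sqrt p\,|1\rangle|\phi_1\rangle,\qquad p=p(y).$$

We apply random phases to the two branches, using independent public keys $\kappa_0$ and $\kappa_1$, and measure in the Hadamard basis. Relative to a uniform string, the outcome has likelihood ratio $L=|A_0+A_1|^2$, where $A_b$ is the contribution of branch $b$.

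Over the choice of keys, $A_0$ and $A_1$ are close to independent complex Gaussians of variances $1-p$ and $p$. Their sum is close to a standard complex Gaussian *for every $p$*. Hence the bit that says whether a string is a real outcome or a uniform string has conditional entropy close to a universal constant.

**Preserving hardness.** The law of $L$ has essentially forgotten $p$, but the dependence of $L$ on the keys has not. Averaging over $\kappa_0$ alone gives $1-p+|A_1|^2$, and so

$$\mathbb E_{\kappa_1}\big[(1-\mathbb E_{\kappa_0}L)_+\big]=\mathbb E\big[(p-|A_1|^2)_+\big]\approx p/e .$$

An estimator for the new posterior approximates $L$, and therefore recovers $p$. This reduction needs only $y$ and uniform bits. It never needs the residual state, which may be hard to prepare from $y$.

**From known entropy to QEFID pairs.** We now hash the labels of many samples to a length just above their conditional entropy. The hash value is statistically far from uniform. A boosting argument turns any distinguisher, however small its inverse-polynomial advantage, into an accurate estimator of the posterior.

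### 1.3 Related Works

**Verification of distributions.** The model and the lower bound from QEFID pairs come from [CGG+25a]. That work, building on Aaronson [Aar14], also compares the target with a universal distribution, as we do in Section 5.1. The verifier from the absence of OWPuzzs is due to [CGG+25b].

**Pseudoentropy.** Section 4.1 follows the characterization of conditional pseudoentropy by Vadhan and Zheng [VZ12], which was applied to OWPuzzs in [CGG24]. Merkulov and Avidan [MA26] prove a version for uniform quantum algorithms by shrinking and correcting a log-odds score, and our iteration is of the same kind. They handle the unknown entropy by trying all hash lengths, which yields a puzzle. We claim no novelty for the boosting argument and include it for completeness.

**Purification and random measurements.** Batra [Bat26] removes entropy advice from a construction of single-copy pseudorandom states, using a purified source of known von Neumann entropy. The output there is a quantum state. Measuring a pure state generally gives an unknown Shannon entropy again, and this is the difficulty we address. Khurana and Tomer [KT25] measure hard-to-prepare states to obtain OWPuzzs.

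The fact that Porter–Thomas statistics fix the output entropy is familiar from random circuit sampling [BIS+18]. Our use of four-wise independence is in the style of [AMS99]. The new ingredient is a measurement with these statistics from which the original posterior can be recovered.

### 1.4 Open Problems

Neither member of our QEFID pair is the uniform distribution. Can one of them be made uniform without advice? The question of [CGG+25a] whether *every* QPT-samplable distribution of high entropy is hard to verify is also not settled here.

## 2 Preliminaries

### 2.1 Notations

Entropies are in nats, and $h$ is the binary entropy function. We write $\Delta$ for statistical distance and $u_+$ for $\max\{u,0\}$. By a *polynomial* we mean a polynomially bounded, positive integer function computable from $1^n$ in polynomial time. We often omit the argument $n$. The least power of two that is at least $n$ is denoted $\bar n$.

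Algorithms are uniform. A quantum algorithm runs in time $t$ if a classical machine prints its circuit in $t$ steps. We fix a finite universal gate set that implements the Hadamard, phase and Toffoli gates exactly. The imaginary unit is $\mathrm i$. A *standard complex Gaussian* $G$ has independent $N(0,1/2)$ real and imaginary parts, so $|G|^2$ is exponential with mean 1.

### 2.2 Cryptography

**Definition 2.1 (OWPuzzs [KT24]).** A OWPuzz consists of a QPT algorithm $\mathsf{Samp}(1^n)$ that outputs classical strings $(\mathsf{puzz},\mathsf{ans})$, and a possibly inefficient test $\mathsf{Check}$ that accepts this pair with probability $1-\mathsf{negl}(n)$. For every QPT $\mathcal A$ and polynomial $q$, we require

$$\Pr[\mathsf{Check}(\mathsf{puzz},\mathcal A(1^n,\mathsf{puzz}))=\top]\le 1/q(n)$$

for all sufficiently large $n$.

**Definition 2.2 (QEFID pairs).** A QEFID pair is a QPT algorithm $\mathsf{Gen}(1^n,b)$, for $b\in\{0,1\}$, with classical outputs and the following properties.

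- **Statistically far:** $\Delta(\mathsf{Gen}(1^n,0),\mathsf{Gen}(1^n,1))\ge1-\mathsf{negl}(n)$.
- **Computationally indistinguishable:** For every QPT $\mathcal A$, every polynomial $q$ and all sufficiently large $n$,
$$\mathsf{Adv}_n(\mathcal A):=\big|\Pr[\mathcal A(1^n,\mathsf{Gen}(1^n,0))=1]-\Pr[\mathcal A(1^n,\mathsf{Gen}(1^n,1))=1]\big|\le 1/q(n).$$

In the *infinitely-often* version of either definition, the bound $1/q(n)$ need only hold for infinitely many $n$.

Giving the distinguisher polynomially many samples does not change Definition 2.2. If it uses $t$ samples, with $t$ a power of two, a uniformly chosen hybrid divides its advantage by exactly $t$ at every $n$.

### 2.3 Verification of Distributions

For an algorithm $\mathcal A$ that outputs a tuple, let $\mathsf{Marginal}_{\mathcal A}$ be the law of a uniformly chosen entry of its output.

**Definition 2.3 ([CGG+25a]).** Let $\mathcal D(1^n)$ output $m(n)$-bit strings. It is *selectively-verifiable* (respectively, *adaptively-verifiable*) with a QPT algorithm if, for all polynomials $t$ and $1/\epsilon$ and every integer $c\ge1$, there are a polynomial $s$ and a QPT algorithm $\mathsf{Ver}$ with correctness and the respective security property below.

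- **Correctness:** $\mathsf{Ver}$ accepts $\mathcal D(1^n)^{\otimes s}$ with probability at least $1-n^{-c}$, for all large $n$.
- **Selective security:** Suppose that $\mathcal A(1^n)$ runs in time $t(n)$ and $\Delta(\mathcal A(1^n),\mathcal D(1^n))\ge\epsilon$ for all $n$. Then $\mathsf{Ver}$ accepts $\mathcal A(1^n)^{\otimes s}$ with probability at most $n^{-c}$, for all large $n$.
- **Adaptive security:** Suppose that $\mathcal A(1^n,1^s)$ outputs $s$ strings in time $t(n+s)$ and $\Delta(\mathsf{Marginal}_{\mathcal A},\mathcal D(1^n))\ge\epsilon$ for all $n$. Then $\mathsf{Ver}$ accepts its output with probability at most $1-\epsilon+n^{-c}$, for all large $n$.

*Remark 2.4.* We take $\epsilon$ inverse-polynomial so that $s$ is polynomial. The adaptive time bound is written $t(n)$ in [CGG+25a]. We let it depend on $s$, because $s$ is chosen after $t$ and the adversary must have time to print its samples. This is also the reading under which adaptive security covers independent samples, as in their Lemma 4.4.

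## 3 Entropy Normalization

This section turns any hard estimation problem into one whose conditional entropy is known.

### 3.1 Definition

**Definition 3.1.** A *labelled sampler* is a QPT algorithm $\mathcal S(1^n)$ that outputs a string $Y$, of length determined by $n$, and a bit $B$. Its *posterior* is $p(y)=\Pr[B=1\mid Y=y]$. An *estimator* is a QPT algorithm $\mathcal E$ that outputs a dyadic rational in $[0,1]$. Its error is

$$\mathsf{Err}_n(\mathcal E,\mathcal S):=\mathbb E\,|\mathcal E(1^n,Y)-p(Y)|,$$

where the expectation is over $Y$ and the execution of $\mathcal E$. The sampler is *$\gamma$-hard* if every estimator has error greater than $\gamma(n)$ for all large $n$. It is *infinitely-often $\gamma$-hard* if every estimator has such error for infinitely many $n$.

For $r\ge0$ and a standard complex Gaussian $G$, define

$$g(r):=\tfrac12\big[(1+r^2)\ln(1+r^2)-r^2\ln r^2\big],\qquad h^*:=\mathbb E\,g(|G|)=\int_0^\infty 2re^{-r^2}g(r)\,dr .$$

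We have $g(0)=0$ and $g'(r)=r\ln(1+r^{-2})\in[0,1]$, so $g$ is 1-Lipschitz. A Riemann sum therefore computes $h^*\approx0.587$ to any inverse-polynomial accuracy in polynomial time.

### 3.2 Result

**Theorem 3.2.** *Let $\mathcal S$ be a labelled sampler, and let $M$ be a polynomial whose values are powers of two. There is a labelled sampler $\mathcal T$, with output $(X,C)$, for which the following hold with absolute implied constants.*

1. *For all $n$, we have $|H(C\mid X)-h^*|=O(M^{-1/6})$.*
2. *For every estimator $\mathcal E$ and polynomial $R$, there is an estimator $\mathcal E'$ such that, for all $n$,*
$$\mathsf{Err}_n(\mathcal E',\mathcal S)=O\big(R^2\,\mathsf{Err}_n(\mathcal E,\mathcal T)+R^{-1}+M^{-1/6}\big).$$

The proof uses two standard lemmas, which are proved in Appendix A.

**Lemma 3.3.** *Let $(u_v)$ be four-wise independent and uniform on $\{\pm1,\pm\mathrm i\}$. Let $\xi=\sum_v a_vu_v$ with $\sum_v|a_v|^2=\sigma^2$. Then $\mathbb E\xi=\mathbb E\xi^2=0$, $\mathbb E|\xi|^2=\sigma^2$ and $\mathbb E|\xi|^4\le2\sigma^4$.*

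**Lemma 3.4.** *Let $\xi_1,\dots,\xi_M$ be independent complex random variables with $\mathbb E\xi_j=\mathbb E\xi_j^2=0$, $\mathbb E|\xi_j|^2=1$ and $\mathbb E|\xi_j|^4\le2$. For every 1-Lipschitz $\varphi:\mathbb C\to\mathbb R$,*

$$\Big|\mathbb E\,\varphi\Big(M^{-1/2}\sum_j\xi_j\Big)-\mathbb E\,\varphi(G)\Big|=O(M^{-1/6}).$$

*Proof of Theorem 3.2.*

**Notations:** By deferring measurements, we may assume that $\mathcal S$ applies a unitary circuit to the all-zero state and then measures the registers containing $Y$ and $B$. Let $N\ge2$ be the number of other qubits. Measuring only $Y$, with outcome $y$, leaves a unit vector

$$|\psi_y\rangle=\sum_{b\in\{0,1\},\,w\in\{0,1\}^N}a_{y,b,w}|b,w\rangle,\qquad \sum_w|a_{y,1,w}|^2=p(y).$$

A *key* $\kappa$ is a string of $4NM$ bits. It describes $M$ univariate polynomials of degree at most three over $\mathbb F_{2^N}$, indexed by $j\in\{0,1\}^{\log_2M}$. The first two bits of the value of the $j$th one define a function $f_{\kappa,j}:\{0,1\}^N\to\mathbb Z_4$. For a uniform key these functions are independent, and each has uniform, four-wise independent values. Put $d=\log_2M+1+N$.

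**Construction:** The sampler $\mathcal T(1^n)$ works as follows.

1. Run the unitary circuit of $\mathcal S$ and measure $Y$, obtaining $y$ and $|\psi_y\rangle$.
2. Choose independent uniform keys $\kappa_0,\kappa_1$ and a uniform bit $C$.
3. If $C=0$, choose $z\leftarrow\{0,1\}^d$.
4. If $C=1$, prepend the state $M^{-1/2}\sum_j|j\rangle$ to $|\psi_y\rangle$. Apply
$$|j,b,w\rangle\mapsto\mathrm i^{f_{\kappa_b,j}(w)}|j,b,w\rangle,$$
and measure all $d$ qubits in the Hadamard basis to obtain $z$.
5. Output $X=(y,\kappa_0,\kappa_1,z)$ and $C$.

The phase is applied by computing and uncomputing $f_{\kappa_b,j}(w)$, so $\mathcal T$ is QPT.

**Likelihood ratio:** Let $P_0$ and $P_1$ be the laws of $X$ given $C=0$ and $C=1$. Under $P_0$, the string $y$ has the law of $Y$, and $(\kappa_0,\kappa_1,z)$ is uniform and independent of $y$. Define

$$\xi_{b,j}:=\sum_w(-1)^{z\cdot(j,b,w)}a_{y,b,w}\,\mathrm i^{f_{\kappa_b,j}(w)},\qquad A_b:=M^{-1/2}\sum_j\xi_{b,j}.$$

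The amplitude of $z$ in step 4 is $2^{-d/2}(A_0+A_1)$. Hence

$$P_1(x)=L(x)P_0(x),\qquad L:=|A_0+A_1|^2,$$

and the posterior of $\mathcal T$ is $\pi=L/(1+L)$.

Fix $y$ and $z$, and let the keys be uniform. The phases indexed by $(j,b,w)$ are four-wise independent, so Lemma 3.3 gives

$$\mathbb EA_0=0,\qquad \mathbb E|A_0|^2=1-p(y),\qquad \mathbb EL^2\le2. \tag{1}$$

It also shows that the variables $\xi_{0,j}+\xi_{1,j}$, which are independent over $j$, satisfy the hypotheses of Lemma 3.4. If $p(y)>0$, so do the variables $\xi_{1,j}/\sqrt{p(y)}$.

**Entropy:** The law of $X$ is $\frac{1+L}2P_0$. Therefore

$$H(C\mid X)=\mathbb E_{P_0}\Big[\frac{1+L}2\,h\Big(\frac L{1+L}\Big)\Big]=\mathbb E_{P_0}\,g(|A_0+A_1|).$$

Apply Lemma 3.4 to $\varphi(u)=g(|u|)$ for each fixed $(y,z)$, and average. This proves item 1.

**Recovering the posterior:** For a real function $\Lambda$ of $x$, define

$$\Phi_\Lambda(y):=e\cdot\mathbb E_{z,\kappa_1}\Big[\big(1-\mathbb E_{\kappa_0}\Lambda(y,\kappa_0,\kappa_1,z)\big)_+\Big],$$

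where all expectations are over uniform strings. Since $A_1$ does not depend on $\kappa_0$, Equation (1) gives $\mathbb E_{\kappa_0}L=1-p(y)+|A_1|^2$. Thus $\Phi_L(y)=0$ if $p(y)=0$, and otherwise

$$\Phi_L(y)=e\,p(y)\cdot\mathbb E_{z,\kappa_1}\Big[\big(1-|A_1|^2/p(y)\big)_+\Big].$$

The function $u\mapsto(1-|u|^2)_+$ is 2-Lipschitz, and its expectation at $G$ is $\int_0^1(1-v)e^{-v}dv=1/e$. By Lemma 3.4, for every $y$ in the support of $Y$,

$$|\Phi_L(y)-p(y)|=O(M^{-1/6}). \tag{2}$$

Next we approximate $L$ using $\mathcal E$. Let $\rho(u)=\min\{R,u/(1-u)\}$, with $\rho(1)=R$. This function is $(1+R)^2$-Lipschitz on $[0,1]$, and $\rho(\pi)=\min\{R,L\}$. Set $\Lambda(x):=\mathbb E[\rho(\mathcal E(1^n,x))]$, where the expectation is over the execution of $\mathcal E$.

The law of $X$ is at least $P_0/2$ pointwise, and $(L-R)_+\le L^2/R$. Together with (1), this gives

$$\mathbb E_{P_0}|\Lambda-L|\le2(1+R)^2\,\mathsf{Err}_n(\mathcal E,\mathcal T)+2/R. \tag{3}$$

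Since $u\mapsto(1-u)_+$ is 1-Lipschitz, we also have

$$\mathbb E|\Phi_\Lambda(Y)-\Phi_L(Y)|\le e\cdot\mathbb E_{P_0}|\Lambda-L|. \tag{4}$$

The estimator $\mathcal E'(1^n,y)$ evaluates $\Phi_\Lambda(y)$ by sampling.

1. Draw $R^2$ independent uniform pairs $(z,\kappa_1)$.
2. For each pair, compute the average $v$ of $\rho(\mathcal E(1^n,(y,\kappa_0,\kappa_1,z)))$ over $R^4$ independent choices of $\kappa_0$ and runs of $\mathcal E$.
3. Average $e(1-v)_+$ over the pairs, round to accuracy $1/R$, and clip to $[0,1]$.

The terms in step 2 lie in $[0,R]$, so $v$ has standard deviation at most $1/R$ for each fixed pair. If each $v$ is replaced by its mean, the average in step 3 has expectation $\Phi_\Lambda(y)$ and standard deviation at most $e/R$. Before clipping, the expected distance from $\Phi_\Lambda(y)$ is therefore $O(1/R)$. Clipping cannot increase the distance from $p(y)$. Equations (2)–(4) now prove item 2. □

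## 4 QEFID Pairs and One-Way Puzzles

### 4.1 QEFID Pairs from Samplers with Known Entropy

**Theorem 4.1.** *Let $1/\delta$ be a polynomial. Let $\mathcal T$ be a labelled sampler whose output $(X,C)$ satisfies $|H(C\mid X)-h^*|\le\delta$ for all large $n$. There is a QPT algorithm $\mathsf{Gen}$ with the following properties.*

1. *For all large $n$, we have $\Delta(\mathsf{Gen}(1^n,0),\mathsf{Gen}(1^n,1))\ge1-3e^{-n}$.*
2. *For every QPT $\mathcal A$ and polynomial $1/\epsilon$, there is an estimator $\mathcal E$ such that, for all large $n$,*
$$\mathsf{Adv}_n(\mathcal A)\ge\epsilon\quad\Longrightarrow\quad\mathsf{Err}_n(\mathcal E,\mathcal T)\le3\sqrt\delta .$$

Neither $\mathsf{Gen}$ nor the error bound depends on $\epsilon$. We use the following concentration bound, which is proved in Appendix A.

**Lemma 4.2.** *Let $(X_i,C_i)_{i\in[K]}$ be independent copies of any pair $(X,C)$ in which $C$ is a bit. Let $r(c\mid x)=\Pr[C=c\mid X=x]$. For $0<\delta\le1$,*

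$$\Pr\Big[\Big|\sum_i\ln\frac1{r(C_i\mid X_i)}-K\,H(C\mid X)\Big|>K\delta\Big]\le2e^{-K\delta^2/12}.$$

*Proof of Theorem 4.1.* Throughout, $n$ is sufficiently large.

**Notations:** Let $K$ be the least power of two with $K\ge12n/\delta^2$. Then $K\delta\ge12n$, and the bound in Lemma 4.2 is at most $2e^{-n}$. From an approximation of $h^*$, compute an integer $\ell$ with

$$K(h^*+3\delta)\le\ell\ln2\le K(h^*+4\delta). \tag{5}$$

**Construction:** The algorithm $\mathsf{Gen}(1^n,b)$ works as follows.

1. Draw $K$ independent samples $(x_i,c_i)\leftarrow\mathcal T(1^n)$. Write $\mathbf x=(x_i)_i$ and $\mathbf c=(c_i)_i$.
2. Choose a uniform matrix $W\in\mathbb F_2^{\ell\times K}$ and a uniform $u\in\mathbb F_2^\ell$.
3. Output $(\mathbf x,W,W\mathbf c)$ if $b=0$, and $(\mathbf x,W,u)$ if $b=1$.

**Statistically far:** Let $T_{\mathbf x}$ be the set of label vectors with conditional probability at least $e^{-K(h^*+2\delta)}$ given $\mathbf x$. By (5), $|T_{\mathbf x}|\le2^\ell e^{-K\delta}$. Consider the event that the last component of the output lies in $WT_{\mathbf x}$. For $b=0$ it has probability at least $1-2e^{-n}$, by Lemma 4.2. For $b=1$ it has probability at most $e^{-K\delta}\le e^{-n}$. This proves item 1.

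**Security:** Fix $\mathcal A$ and $\epsilon$, and set

$$\alpha=\frac\epsilon{5K},\qquad\eta=\frac{\alpha\delta}2,\qquad\theta=\frac{\eta\alpha}2 .$$

A *context* is a classical string $\omega=(i,W,(x_j,c_j)_{j\ne i})$. Let $a_\omega(x,c)$ be the probability that $\mathcal A$ outputs 1 on $(\mathbf x,W,W\mathbf c)$ when position $i$ is filled with $(x,c)$. Put

$$D_\omega(x):=a_\omega(x,1)-a_\omega(x,0)\in[-1,1].$$

A *score* is a function $F=\sum_k\lambda_kD_{\omega_k}$ with $\sum_k|\lambda_k|\le2/\alpha$, stored as a list of contexts and rational coefficients. Define

$$q_F(x):=\frac1{1+e^{-F(x)}},\qquad \mathsf{Ent}(F):=\mathbb E\,h(q_F(X)),$$

$$\mathsf{Loss}(F):=\mathbb E\big[\ln(1+e^{F(X)})-CF(X)\big],\qquad \Gamma_F(\omega):=\mathbb E\big[(C-q_F(X))D_\omega(X)\big].$$

Repeated runs of $\mathcal A$ evaluate a polynomial-size score at any point to any inverse-polynomial accuracy, with exponentially small failure probability. The integrand of $\mathsf{Loss}(F)$ is 1-Lipschitz in $F(X)$ and is bounded by $1+2/\alpha$. By Hoeffding's inequality, samples from $\mathcal T$ therefore let us estimate $\mathsf{Loss}(F)$ in the same sense.

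Let $\Omega_F$ be the following distribution on contexts. Choose $i\in[K]$ and $W$ uniformly, and draw each $(x_j,c_j)$ from $\mathcal T$. For $j>i$, replace $c_j$ by a fresh bit of mean $q_F(x_j)$. By approximating these means, we can efficiently sample a distribution $\widetilde\Omega_F$ within statistical distance $\alpha$ of $\Omega_F$.

We need two claims, whose proofs follow the main argument.

**Claim 4.3.** *If $\mathsf{Adv}_n(\mathcal A)\ge\epsilon$ and $\mathsf{Ent}(F)\ge h^*+6\delta$, then $\Pr_{\omega\leftarrow\widetilde\Omega_F}[|\Gamma_F(\omega)|\ge\alpha]\ge\alpha$.*

**Claim 4.4.** *For a score $F$, a context $\omega$ and $\sigma\in\{-1,0,1\}$, the function $F_{\omega,\sigma}:=(1-\theta)F+\sigma\eta D_\omega$ is a score, and*

$$\mathsf{Loss}(F_{\omega,\sigma})-\mathsf{Loss}(F)\le-\theta\big(\mathsf{Loss}(F)-\mathsf{Ent}(F)\big)-\sigma\eta\,\Gamma_F(\omega)+\eta^2/2 .$$

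The estimator $\mathcal E(1^n,x)$ starts from $F=0$ and performs $\lceil4/\eta^2\rceil$ rounds of the following steps.

1. Draw $\lceil n/\alpha\rceil$ independent contexts from $\widetilde\Omega_F$.
2. Take as candidates $F$ and all $F_{\omega,\sigma}$, where $\omega$ is a drawn context and $\sigma\in\{-1,0,1\}$.
3. Estimate the loss of each candidate to accuracy $\eta^2/8$. Replace $F$ by a candidate with the smallest estimate.

It then outputs an approximation of $q_F(x)$ to accuracy $\delta/2$. Each round adds at most one context to the stored list, so $\mathcal E$ is QPT.

Suppose that $\mathsf{Adv}_n(\mathcal A)\ge\epsilon$. Except with probability $\mathrm{poly}(n)e^{-n}$, all estimates are accurate and, by Claim 4.3, every round with $\mathsf{Ent}(F)\ge h^*+6\delta$ draws a context with $|\Gamma_F(\omega)|\ge\alpha$. Assume that this happens.

Consider a round in which $\mathsf{Loss}(F)>h^*+7\delta$. We apply Claim 4.4 in two cases.

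- If $\mathsf{Ent}(F)<h^*+6\delta$, take $\sigma=0$. The loss changes by at most $-\theta\delta+\eta^2/2=-\eta^2/2$.
- Otherwise, take $\omega$ and $\sigma$ with $\sigma\Gamma_F(\omega)\ge\alpha$. Since $\mathsf{Loss}(F)-\mathsf{Ent}(F)\ge-1$, the loss changes by at most $\theta-\eta\alpha+\eta^2/2\le-\eta^2/2$.

The selected candidate has loss within $\eta^2/4$ of the best one, and $F$ is always a candidate. So every round satisfies

$$\mathsf{Loss}(F_{\rm new})\le\max\{\mathsf{Loss}(F)-\eta^2/4,\ h^*+8\delta\}.$$

As $\mathsf{Loss}(0)=\ln2<1$, the final score has loss at most $h^*+8\delta$.

Let $\pi$ be the posterior of $\mathcal T$. The difference $\mathsf{Loss}(F)-H(C\mid X)$ is the expected relative entropy of a bit of mean $\pi(X)$ with respect to a bit of mean $q_F(X)$. Pinsker's and Jensen's inequalities give

$$2\big(\mathbb E|\pi(X)-q_F(X)|\big)^2\le\mathsf{Loss}(F)-H(C\mid X)\le9\delta .$$

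The score is computed independently of the input $x$. Hence

$$\mathsf{Err}_n(\mathcal E,\mathcal T)\le\sqrt{4.5\,\delta}+\delta/2+\mathrm{poly}(n)e^{-n}\le3\sqrt\delta .$$

It remains to prove the claims.

*Proof of Claim 4.3.* Let $\mathsf{Hyb}_i$ be the law of $(\mathbf x,W,W\mathbf c)$ when the first $i$ labels are real and each later label $c_j$ is a fresh bit of mean $q_F(x_j)$. Then $\mathsf{Hyb}_K=\mathsf{Gen}(1^n,0)$.

In $\mathsf{Hyb}_0$, each label has conditional entropy $\mathsf{Ent}(F)$. By Lemma 4.2 and (5), except with probability $2e^{-n}$, the conditional probability of $\mathbf c$ given $\mathbf x$ is at most

$$e^{-K(h^*+5\delta)}\le2^{-\ell}e^{-K\delta}.$$

For fixed $\mathbf x$, let $\mu$ be the conditional law restricted to these vectors, and let $|\mu|\le1$ be its mass. Distinct vectors collide under $W$ with probability $2^{-\ell}$. As in the leftover hash lemma [HILL99], the Cauchy–Schwarz inequality gives

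$$\mathbb E_W\sum_u\big|\mu(W^{-1}(u))-2^{-\ell}|\mu|\big|\le\Big(2^\ell\sum_{\mathbf c}\mu(\mathbf c)^2\Big)^{1/2}\le e^{-K\delta/2}.$$

Adding the discarded mass, we obtain $\Delta(\mathsf{Hyb}_0,\mathsf{Gen}(1^n,1))\le3e^{-n}$.

Conditioned on the index $i$, the mean of $\Gamma_F$ under $\Omega_F$ is $\Pr[\mathcal A(\mathsf{Hyb}_i)=1]-\Pr[\mathcal A(\mathsf{Hyb}_{i-1})=1]$. These differences telescope, so

$$|\mathbb E_{\Omega_F}\Gamma_F|\ge(\epsilon-3e^{-n})/K\ge4\alpha .$$

Since $|\Gamma_F|\le1$, we get $\mathbb E_{\widetilde\Omega_F}|\Gamma_F|\ge2\alpha$. This expectation is at most $\alpha+\Pr_{\widetilde\Omega_F}[|\Gamma_F|\ge\alpha]$, which proves the claim. □

*Proof of Claim 4.4.* The coefficients of $F_{\omega,\sigma}$ have total absolute value at most $(1-\theta)\cdot2/\alpha+\eta=2/\alpha$.

Put $V=-\theta F+\sigma\eta D_\omega$, so that $|V|\le2\eta$. The function $v\mapsto\ln(1+e^v)$ has derivative $1/(1+e^{-v})$ and second derivative at most $1/4$. Therefore

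$$\mathsf{Loss}(F+V)-\mathsf{Loss}(F)\le\mathbb E[(q_F(X)-C)V(X)]+\eta^2/2 .$$

The identity $h(q_F)=\ln(1+e^F)-q_FF$ gives $\mathbb E[(q_F(X)-C)F(X)]=\mathsf{Loss}(F)-\mathsf{Ent}(F)$. Substituting for $V$ proves the claim. □

This completes the proof of Theorem 4.1. □

### 4.2 QEFID Pairs from One-Way Puzzles

We first remove the hypothesis on the entropy.

**Theorem 4.5.** *From any labelled sampler $\mathcal S$ and polynomial $1/\gamma$, one can explicitly construct a QPT algorithm $\mathsf{Gen}$ whose two output distributions are statistically far. If $\mathcal S$ is (infinitely-often) $\gamma$-hard, then $\mathsf{Gen}$ is an (infinitely-often) QEFID pair.*

*Proof.* Set $R=n/\gamma$ and $\delta=R^{-6}$. Let $M$ be the least power of two with $M\ge(n/\delta)^6$. The sampler $\mathcal T$ from Theorem 3.2 satisfies $|H(C\mid X)-h^*|=O(\delta/n)$, which is at most $\delta$ for large $n$. Apply Theorem 4.1 to $\mathcal T$ to obtain $\mathsf{Gen}$. Its two distributions are statistically far.

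Fix a distinguisher $\mathcal A$ and a polynomial $1/\epsilon$. The two theorems give an estimator $\mathcal E'$ such that, at every large $n$ with $\mathsf{Adv}_n(\mathcal A)\ge\epsilon$,

$$\mathsf{Err}_n(\mathcal E',\mathcal S)=O\big(R^2\sqrt\delta+R^{-1}+M^{-1/6}\big)=O(\gamma/n).$$

Thus $\mathsf{Adv}_n(\mathcal A)<\epsilon$ at every large $n$ at which the error of $\mathcal E'$ exceeds $\gamma$. This proves both versions. □

The next theorem contains Theorem 1.1.

**Theorem 4.6.** *The following are equivalent, and so are their infinitely-often versions.*

1. *OWPuzzs exist.*
2. *For some polynomial $1/\gamma$, there is a $\gamma$-hard labelled sampler.*
3. *QEFID pairs exist.*

*Proof.* Theorem 4.5 shows that item 2 implies item 3. The other two steps are standard (see [CGG24, MA26]). Both reductions preserve $n$, so they apply to both versions.

**From 1 to 2:** Encode puzzles and answers with fixed lengths, with the answer length $m$ a power of two. Let $\mathcal S$ sample $(\mathsf{puzz},\mathsf{ans})$ and $i\leftarrow[m]$. It outputs $Y=(\mathsf{puzz},i,\mathsf{ans}_{<i})$, padded to a fixed length, and $B=\mathsf{ans}_i$.

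Given an estimator $\mathcal E$, generate an answer bit by bit, using $\mathcal E$ for the mean of each next bit. Couple this process with the true conditional law of the answer. While the prefixes agree, the next bits differ with probability $|\mathbb E[\mathcal E(1^n,y)]-p(y)|$. The two answers thus differ with probability at most $m\cdot\mathsf{Err}_n(\mathcal E,\mathcal S)$.

If the error is at most $1/(4m)$, the puzzle is solved with probability at least $3/4-\mathsf{negl}(n)$. Hence $\mathcal S$ is $1/(4m)$-hard.

**From 3 to 1:** Choose $\mathsf{ans}\leftarrow\{0,1\}^n$, and let $\mathsf{puzz}$ consist of independent samples $x_i\leftarrow\mathsf{Gen}(1^n,\mathsf{ans}_i)$. The test $\mathsf{Check}$ accepts only the coordinatewise maximum-likelihood decoding of the puzzle. This decoding equals $\mathsf{ans}$ except with negligible probability. So correctness holds, and a solver with success probability $\epsilon$ recovers $\mathsf{ans}$ with probability at least $\epsilon-\mathsf{negl}(n)$.

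Given $n$ samples of $\mathsf{Gen}(1^n,b)$, choose $\mathsf{ans}$ uniformly. Put the given samples in the positions with $\mathsf{ans}_i=1$, and fresh samples of $\mathsf{Gen}(1^n,0)$ elsewhere. Output 1 if the solver returns $\mathsf{ans}$. This has probability at least $\epsilon-\mathsf{negl}(n)$ when $b=1$, and at most $2^{-n}$ when $b=0$. Indistinguishability therefore implies the security of the puzzle. □

*Remark 4.7.* Every reduction above uses the adversary only through polynomially many independent runs, on classical inputs and at the same $n$. Theorem 4.6 therefore also holds when adversaries and estimators receive classical or quantum advice. The constructions remain uniform.

## 5 Quantum Distribution Verification

### 5.1 Verification with Few Samples from the Absence of OWPuzzs

**Theorem 5.1.** *Suppose that infinitely-often OWPuzzs do not exist. Then every QPT-samplable $\mathcal D$ is selectively-verifiable with $s=O(\epsilon^{-2}\log n)$ samples and adaptively-verifiable with $s=O(n^{2c}\log n)$ samples, in both cases with a QPT algorithm. The implied constants depend only on $c$.*

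*Proof.*

**Notations:** Fix $t$, $\epsilon$ and $c$. Let $k$ be the least power of two with $k\ge4n^c$. Set $\tau=\epsilon/2$ in the selective case and $\tau=1/k$ in the adaptive case. Put $s=\tau^{-2}\lceil\log_2(2nk^2)\rceil$, so that

$$e^{-2s\tau^2}\le1/(2nk^2). \tag{6}$$

Let $P=\mathcal D(1^n)^{\otimes s}$. Define a QPT-samplable distribution $U$ on $s$-tuples as follows. Choose one of the first $\bar n$ Turing machines uniformly, and treat it as an adversary with the time bound of Definition 2.3. Run its circuit once in the adaptive case, and $s$ times independently in the selective case. Replace malformed outputs by a fixed tuple.

If $A$ is the law of the tuple produced by any fixed admissible adversary, then $A\le2nU$ pointwise for all large $n$.

**Construction:** Consider the labelled sampler that sets $B=1$ with probability $1/k$. It draws $Y\leftarrow U$ if $B=1$, and $Y\leftarrow P$ otherwise. The law of $Y$ and the posterior are

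$$Q=(1-1/k)P+U/k,\qquad p=\frac U{kQ}.$$

By Theorem 4.6, some estimator $\mathcal E$ has error at most $1/(2nk^2)$ for all large $n$. On a tuple $y$, the verifier computes $\mathcal E(1^n,y)$ and rejects with that probability.

Let the *ideal* verifier reject with probability $p(y)$. We have $P\le2Q$ and $A\le2nkQ$. So under either $P$ or $A$, the acceptance probabilities of the two verifiers differ by at most $1/k$.

**Correctness:** The ideal verifier rejects $P$ with probability

$$\sum_y\frac{P(y)U(y)}{kQ(y)}\le\frac2k .$$

The actual verifier thus rejects with probability at most $3/k\le n^{-c}$.

**Security:** Let $\beta$ be the statistical distance between $\mathcal D(1^n)$ and a uniformly chosen entry of a tuple drawn from $A$. Choose a set $Z$ on which the probability of that entry exceeds the probability under $\mathcal D(1^n)$ by $\beta$. Define

$$\phi(y)=\frac{|\{i:y_i\in Z\}|}s-\Pr[\mathcal D(1^n)\in Z].$$

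Then $\phi\le1$, $\mathbb E_A\phi=\beta$ and $\mathbb E_P\phi=0$. Hoeffding's inequality and (6) give $P[\phi>\tau]\le1/(2nk^2)$. For every $y$ in the support of $A$,

$$A(y)(1-p(y))\le A(y)P(y)/Q(y)\le2nk\,P(y).$$

Tuples with $\phi>\tau$ therefore contribute at most $1/k$ to the ideal acceptance probability under $A$. Hence

$$\Pr_{y\leftarrow A}[\mathsf{Ver}(1^n,y)=\top]\le A[\phi\le\tau]+2/k. \tag{7}$$

In the adaptive case, $\beta\le\tau+A[\phi>\tau]$. So (7) is at most $1-\beta+3/k\le1-\epsilon+n^{-c}$.

In the selective case, the entries are independent and $\beta\ge2\tau$. Hoeffding's inequality gives $A[\phi\le\tau]\le e^{-2s\tau^2}\le1/k$. So (7) is at most $3/k\le n^{-c}$. □

*Remark 5.2.* The selective bound is optimal. Let $\epsilon\le1/4$ be a power of $1/2$. The squared Bhattacharyya coefficient of coins with means $1/2$ and $1/2+\epsilon$ is at least $1-2\epsilon^2$. The two error probabilities of any test on $s$ samples therefore sum to at least $\frac12(1-2\epsilon^2)^s$. Error $n^{-c}$ forces $s=\Omega(\epsilon^{-2}\log n)$.

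### 5.2 Hardness of Verification from OWPuzzs

**Theorem 5.3.** *There is an explicit QPT algorithm $\mathsf{Gen}^*$ that is an infinitely-often QEFID pair whenever infinitely-often OWPuzzs exist. In that case, $\mathcal D^*(1^n):=\mathsf{Gen}^*(1^n,0)$ is neither selectively- nor adaptively-verifiable with a QPT algorithm.*

*Proof.*

**Construction:** We enumerate machines in the manner of Levin [Lev87]. The labelled sampler $\mathcal S^*(1^n)$ works as follows.

1. Choose $j\leftarrow[\bar n]$ and $b\leftarrow\{0,1\}$.
2. Run the $j$th Turing machine on $(1^n,b)$ for $n^2$ steps, and execute the circuit it prints. Let $x$ be a fixed-length encoding of the output, or a default string if there is no valid circuit.
3. Output $Y=(j,x)$ and $B=b$.

Let $\mathsf{Gen}^*$ be given by Theorem 4.5 for $\mathcal S^*$ and $\gamma=1/(16n)$. Its two distributions are statistically far unconditionally. After changing it at finitely many $n$, we may assume that their distance is at least $1/2$ for all $n$.

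**Indistinguishability:** Suppose that infinitely-often OWPuzzs exist. Theorem 4.6 gives an infinitely-often QEFID pair $\mathsf{Gen}$. For a large integer constant $a$, put $\mathsf{Gen}'(1^n,b)=\mathsf{Gen}(1^{\lfloor n^{1/a}\rfloor},b)$. Some machine $j^*$ prints the circuit of $\mathsf{Gen}'$ within $n^2$ steps for all large $n$. Moreover, $\mathsf{Gen}'$ is still an infinitely-often QEFID pair, because a distinguisher for all large $n$ works in particular at all large $a$th powers.

Assume that an estimator $\mathcal E$ has error at most $1/(16n)$ on $\mathcal S^*$ for all large $n$. Conditioned on $j=j^*$, its error is at most $1/8$. Under the same conditioning,

$$\mathbb E|p(Y)-B|\le2\,\mathbb E\min\{p(Y),1-p(Y)\}=1-\Delta(\mathsf{Gen}'(1^n,0),\mathsf{Gen}'(1^n,1)),$$

which is negligible. Outputting 1 with probability $\mathcal E(1^n,(j^*,x))$ then distinguishes the two distributions of $\mathsf{Gen}'$ with advantage at least $3/4-\mathsf{negl}(n)$. This is a contradiction. So $\mathcal S^*$ is infinitely-often $\gamma$-hard, and $\mathsf{Gen}^*$ is an infinitely-often QEFID pair.

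**Hardness of verification:** This step is the argument of [CGG+25a, Theorem 6.4]. Take $\epsilon=1/2$ and $c=1$. Choose $t$ large enough to admit the adversary that outputs independent samples of $\mathsf{Gen}^*(1^n,1)$.

For all large $n$, a selective or adaptive verifier for $\mathcal D^*$ would accept $\mathsf{Gen}^*(1^n,0)^{\otimes s}$ with probability at least $1-1/n$. It would accept $\mathsf{Gen}^*(1^n,1)^{\otimes s}$ with probability at most $1/2+1/n$. This contradicts indistinguishability. □

*Proof of Theorems 1.2 and 1.3.* By Theorem 5.1, item 1 of Theorem 1.2 implies items 2, 3 and 4, and in particular that $\mathcal D^*$ is selectively-verifiable. If item 1 fails, Theorem 5.3 shows that $\mathcal D^*$ is not verifiable in either sense, so items 2, 3 and 4 fail as well. □

## References

[Aar14] S. Aaronson. The equivalence of sampling and searching. *Theory of Computing Systems*, 55(2), 2014.

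[AMS99] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1), 1999.

[Bat26] R. Batra. EFI ⇔ 1PRS. arXiv:2610.18799, 2026.

[BFF+01] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White. Testing random variables for independence and identity. *FOCS*, 2001.

[BIS+18] S. Boixo et al. Characterizing quantum supremacy in near-term devices. *Nature Physics*, 14(6), 2018.

[CGG24] K.-M. Chung, E. Goldin, and M. Gray. On central primitives for quantum cryptography with classical communication. *CRYPTO*, 2024. arXiv:2402.17715.

[CGG+25a] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, and T. Morimae. On cryptography and distribution verification, with applications to quantum advantage. ECCC Report No. 181, 2025.

[CGG+25b] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, M.-H. Hsieh, and T. Morimae. Cryptographic conditions for efficient testing of distributions and quantum states. arXiv:2510.05028, revised version of [CGG+25a].

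[HILL99] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[HKEG19] D. Hangleiter, M. Kliesch, J. Eisert, and C. Gogolin. Sample complexity of device-independently certified "quantum supremacy". *Physical Review Letters*, 122:210502, 2019.

[HKNY23] T. Hiroka, F. Kitagawa, R. Nishimaki, and T. Yamakawa. Robust combiners and universal constructions for quantum cryptography. arXiv:2311.09487, 2023.

[KT24] D. Khurana and K. Tomer. Commitments from quantum one-wayness. *STOC*, 2024.

[KT25] D. Khurana and K. Tomer. Founding quantum cryptography on quantum advantage, or, towards cryptography from #P-hardness. *STOC*, 2025.

[Lev87] L. Levin. One way functions and pseudorandom generators. *Combinatorica*, 7(4), 1987.

[MA26] I. Merkulov and N. Avidan. Cryptographic characterization of randomness certification. arXiv:2612.17642, 2026.

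[Pan08] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

[VZ12] S. Vadhan and C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

## A Proofs of Lemmas 3.3, 3.4 and 4.2

*Proof of Lemma 3.3.* We have $\mathbb Eu_v=\mathbb Eu_v^2=0$ and $|u_v|=1$. Pairwise independence gives the first three identities.

By four-wise independence, $\mathbb E[u_{v_1}u_{v_2}\bar u_{v_3}\bar u_{v_4}]$ is 1 if the multisets $\{v_1,v_2\}$ and $\{v_3,v_4\}$ agree, and is 0 otherwise. Hence $\mathbb E|\xi|^4=2\sigma^4-\sum_v|a_v|^4$. □

*Proof of Lemma 3.4.* We use Lindeberg's replacement method, identifying $\mathbb C$ with $\mathbb R^2$. For $\sigma>0$, let $\varphi_\sigma(u)=\mathbb E\,\varphi(u+\sigma G)$. Then $|\varphi_\sigma-\varphi|\le\sigma$.

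Every third partial derivative of $\varphi_\sigma$ is $O(\sigma^{-2})$. To see this, put one derivative on $\varphi$, whose gradient has norm at most 1 almost everywhere. Put the other two on the density of $\sigma G$, whose second derivatives have $L^1$ norm $O(\sigma^{-2})$.

Replace the $\xi_j$ one at a time by independent copies of $G$. As vectors in $\mathbb R^2$, both $\xi_j$ and $G$ have mean zero, covariance $I/2$ and third absolute moment at most $2^{3/4}$. By Taylor's theorem, each replacement changes the expectation of $\varphi_\sigma$ by $O(\sigma^{-2}M^{-3/2})$. After all replacements, the normalized sum has the law of $G$. The total error is $O(\sigma+\sigma^{-2}M^{-1/2})$, and we take $\sigma=M^{-1/6}$. □

*Proof of Lemma 4.2.* Let $J=\ln(1/r(C\mid X))\ge0$. Then $\mathbb EJ=H(C\mid X)$, and $\mathbb Ee^J\le2$ because $C$ is a bit. For $|\lambda|\le1/2$, Taylor's theorem and the bound $J^2\le3e^{J/2}$ give

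$$\mathbb Ee^{\lambda J}\le1+\lambda\,\mathbb EJ+\tfrac{\lambda^2}2\,\mathbb E[J^2e^{J/2}]\le\exp(\lambda\,\mathbb EJ+3\lambda^2).$$

Apply Markov's inequality to the exponential of the sum of $K$ independent copies, with $\lambda=\pm\delta/6$. Each tail has probability at most $\exp(-K\delta^2/6+K\delta^2/12)=e^{-K\delta^2/12}$. □
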